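# Approximating the Lifetime Risk of Flat Regular Safety Properties in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield needs to know how likely a policy is to violate a regular safety property. Exact model checking determinizes the property, which can take exponentially many states. Monte-Carlo model checking avoids this, but pays for every step of the horizon and has only additive accuracy. We remove these limitations together for explicitly given finite Markov chains and properties monitored by *flat* nondeterministic automata, in which no state lies on two different simple cycles. We give a fully polynomial randomized approximation scheme for the violation probability when the horizon is written in binary or is infinite. For the same class, deciding whether the infinite-horizon probability equals 1 is PSPACE-hard. Flatness cannot simply be dropped. For general automata, telling a violation probability near 0 from one near 1 is PP-hard, even when the environment is a fair coin.

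## 1 Introduction

Shielding [1] protects a reinforcement learning (RL) agent by checking its behaviour at runtime and intervening when necessary. The framework of [2] applies this idea to regular safety properties. At each step it estimates the probability of a violation within the next $H$ steps and compares the estimate with a threshold.

That paper offers two ways to obtain the estimate. The first solves the product of the Markov chain with a deterministic finite automaton (DFA). This automaton can be very large: a conjunction of $j$ independent response requirements with deadline $k$ needs at least $k^j$ states. The second samples paths and tracks the automaton on the fly. Its cost grows linearly with $H$, and its error is additive. This matters because, to bound the risk of an episode of length $T$ through [2, Prop. 4.2], the threshold must shrink in proportion to $H/T$.

The quantity one would like is the probability of *ever* violating the property, to within a small relative error, without building the DFA. Simulation does not provide it in polynomial time, since a small chain can run for exponentially many steps before the outcome is decided.

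We show that this quantity can be approximated in randomized polynomial time for a class of properties that is closed under conjunction and includes all five properties used in [2]. Throughout, the chain is finite and explicitly given. Our contributions are as follows.

(1) For every nondeterministic monitor, we approximate the $H$-step violation probability to relative error $\epsilon$. The time is polynomial in the input size, $1/\epsilon$, $\log H$ and the *logarithm* of the number of walks of length $H$ in the monitor's graph (Theorem 5.2).

(2) For flat monitors this gives a fully polynomial randomized approximation scheme (FPRAS) for binary and infinite horizons (Theorem 5.3). The exact problem is PSPACE-hard.

(3) One run of the algorithm produces a polynomial-size table that is accurate at every state of the determinized product. A shield for a fixed policy can consult it indefinitely (Proposition 6.1).

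(4) For general monitors, even additive approximation is PP-hard. Under the randomized strong exponential time hypothesis, the linear dependence of Monte-Carlo checking on $H$ is essentially optimal (Theorems 7.1 and 7.2).

## 2 Related Work

**Shielding.** Shields for RL were introduced in [1]. Recent work studies their probabilistic guarantees and permissiveness [13], and their robustness to uncertain transitions [12]. We address the model checking step of [2].

**Exact model checking.** The product construction is polynomial for deterministic automata [5], and polynomial algorithms also exist for unambiguous automata [6]. For nondeterministic automata, almost-sure acceptance is PSPACE-hard [10]; see [7] for acceptance of a finite prefix. Hardness of testing for probability 1 does not by itself rule out approximation. Automata whose only cycles are self-loops, a subclass of flat automata, arise in the common fragment of LTL and ACTL [17].

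**Approximate model checking and counting.** Statistical methods for unbounded properties simulate the chain until its long-run behaviour is identified [11], which can take exponential time. The closest result to ours is the FPRAS of Arenas, Croquevielle, Jayaram and Riveros [3] for counting the words of length $H$ accepted by a nondeterministic automaton. That scheme and its faster successors [18] take time polynomial in $H$. Theorem 5.2 recovers the existence of such a scheme and, for flat monitors, replaces $H$ by $\log H$. We know of no earlier polynomial-time scheme for the unbounded problem on this class.

**Techniques.** Compressing a coverage function by importance sampling appears in [4], and the sampling idea goes back to Karp, Luby and Madras [15]. Alternating squaring with sparsification is familiar from Laplacian solvers [20]. Our error analysis uses Russo's differentiation formula [21] and an analogue of Boppana's theorem that the average sensitivity of a DNF is at most logarithmic in its size [8]. The new step is a two-sided sketch whose error is controlled by this sensitivity, so that one sketch can be reused exponentially many times. The PP lower bound adapts the amplification of Moore and Shannon [19] to a Markov chain, which has no call stack.

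## 3 Preliminaries

**Labelled Markov chains.** A labelled Markov chain is a tuple $\mathcal M=(\mathcal S,\mathcal P,AP,L)$, with transition matrix $\mathcal P$ and labelling $L:\mathcal S\to\Sigma=Pow(AP)$. A fixed finite-memory policy in a finite MDP induces such a chain. We write $n=|\mathcal S|$, and $p_{\min}$ for the least positive transition probability.

**Monitors.** A *monitor* $\mathcal N$ is a nondeterministic finite automaton over $\Sigma$, with states $\mathcal Q$, initial states $\mathcal Q_0$ and edges guarded by propositional formulas. It has one accepting state $f$, whose only outgoing edge is a loop with guard true. An infinite word violates the monitored property if some prefix has a run from $\mathcal Q_0$ to $f$. Every regular safety property has a monitor [5]. We write $m=|\mathcal Q|$.

The *graph* of $\mathcal N$ is obtained by forgetting guards and identifying parallel edges. Let $R_H\ge1$ be the number of walks with $H$ edges in this graph.

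**Risk.** For $s\in\mathcal S$ and $U\subseteq\mathcal Q$, define

$$\rho_H(s,U)=\Pr\big(\text{some run on }L(s_1)\cdots L(s_H)\text{ leads from }U\text{ to }f\ \big|\ s_0=s\big).$$

The *lifetime risk* is $\rho_\infty=\sup_H\rho_H$. The sets $U$ are the states of the determinized monitor, so $\rho_H(s,U)$ is the quantity written $\Pr(\langle s,U\rangle\models\Diamond^{\le H}accept)$ in [2].

**Lemma 3.1.** *Let $\rho_{\min}=p_{\min}^{nm}$. For every monitor and every $H\le\infty$, each value of $\rho_H$ is either $0$ or at least $\rho_{\min}$. For finite $H$,*

$$0\le\rho_\infty-\rho_H\le(1-\rho_{\min})^{\lfloor H/(nm)\rfloor}.$$

All proofs are in Appendix A.

## 4 Problem Setup

A *risk table* assigns to each $s\in\mathcal S$ a list of weighted subsets of $\mathcal Q$. Its estimate $\hat\rho(s,U)$ is the total weight of the listed sets that meet $U$.

**Problem 4.1** (Uniform relative approximation). *Given $\mathcal M$, $\mathcal N$, a horizon $1\le H\le\infty$ and $\epsilon,\delta\in(0,1)$, compute a risk table that with probability at least $1-\delta$ is $\epsilon$-accurate, meaning*

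$$(1-\epsilon)\rho_H(s,U)\le\hat\rho(s,U)\le(1+\epsilon)\rho_H(s,U)\qquad\text{for all }s\in\mathcal S,\ U\subseteq\mathcal Q.$$

**Definition 4.2** (Flat monitor). *A monitor is flat if, in its graph, every state has at most one successor in its own strongly connected component.*

A flat monitor may keep many runs alive for arbitrarily long, and a word may have unboundedly many accepting runs. To illustrate the class, let $b$ range over propositional formulas and consider

$$\varphi::=b\ \mid\ \Diamond^{\le k}\Box^{\le l}b\ \mid\ \varphi\wedge\varphi\ \mid\ b\to\varphi\ \mid\ X\varphi\ \mid\ \Box^{\le k}\varphi\ \mid\ \varphi\,W\,b.$$

Here $W$ is weak until. The grammar includes $\Box\varphi=\varphi\,W\,\text{false}$ and $\Diamond^{\le k}b=\Diamond^{\le k}\Box^{\le0}b$.

**Proposition 4.3.** *Every formula of this grammar, with time bounds in unary, can be translated in polynomial time into a flat monitor.*

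The five properties in the experiments of [2] have this form, with each leading $\Box$ ranging over its whole implication. So does any conjunction of such properties.

**Proposition 4.4.** *Deciding whether $\rho_\infty(s,U)=1$ is PSPACE-hard for flat monitors, even on a fixed Markov chain.*

## 5 Model checking

**Assumption 5.1.** *The transition matrix is given explicitly, with rational entries in binary.*

No bound on mixing or absorption times is assumed. If the matrix is a learned model, our guarantees concern the risk in that model. We write $|\mathcal M|$ and $|\mathcal N|$ for encoding sizes.

**Theorem 5.2.** *Under Assumption 5.1, let $\mathcal N$ be any monitor, let $H$ be finite, and let an integer $\lambda\ge\ln R_H$ be given. Algorithm 1 solves Problem 4.1 in time*

$$\mathrm{poly}\big(|\mathcal M|,\ |\mathcal N|,\ \log H,\ \lambda,\ 1/\epsilon,\ \log(1/\delta)\big).$$

*The table has $O\big(m^3(m+\log(n/\delta))/\epsilon^2\big)$ sets per state.*

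For any monitor, $\ln R_H\le(H+1)\ln m$. For flat monitors, $\ln R_H\le m\ln(mH+1)$, which leads to our main result.

**Theorem 5.3.** *Under Assumption 5.1, Problem 4.1 for flat monitors can be solved in time $\mathrm{poly}(|\mathcal M|,|\mathcal N|,\log H,1/\epsilon,\log(1/\delta))$ for finite $H$, and in time $\mathrm{poly}(|\mathcal M|,|\mathcal N|,1/\epsilon,\log(1/\delta))$ for $H=\infty$.*

The theorem also covers the conjunction of a flat property with one property given by an arbitrary explicit DFA. Multiply that DFA into the chain and add the requirement $\Box\neg accept$.

**Profiles and kernels.** The *profile* of a path $s_0\cdots s_\ell$ is the relation $B\subseteq\mathcal Q\times\mathcal Q$ containing $(q,q')$ when some run on $L(s_1)\cdots L(s_\ell)$ leads from $q$ to $q'$.

A *kernel of length $\ell$* assigns to each $s$ a probability distribution, called its *row*, on pairs $(s',B)$. Every pair in the support must be the endpoint and profile of a positive-probability path of length $\ell$ from $s$.

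The product $K\star K'$ draws $(x,B)$ from row $s$ of $K$ and then $(s',B')$ from row $x$ of $K'$. It returns $s'$ and the relation "$B$ followed by $B'$". This product is associative, and lengths add.

The *risk* of a kernel at $(s,U)$ is the probability, in row $s$, that $B$ meets $U\times\{f\}$. If $K_0$ is the true one-step kernel, then $\rho_H$ is the risk of $K_0^{\star H}$.

**Sketches.** Repeated squaring reaches length $H$ in $O(\log H)$ products, but the supports can grow exponentially. We therefore compress after each product. For a distribution $\mu$ on subsets $B$ of a finite set $E$, write

$$\mathrm{hit}_\mu(A)=\mu(B\cap A\ne\varnothing),\qquad \mathrm{hit}_\mu(e)=\mathrm{hit}_\mu(\{e\}).$$

**Definition 5.4** (Sketch). *A probability distribution $\nu$ is an $\eta$-sketch of $\mu$ if its support lies in that of $\mu$ and*

$$|\mathrm{hit}_\nu(A)-\mathrm{hit}_\mu(A)|\le\eta\,\mathrm{hit}_\mu(A)\,\big(1-\mathrm{hit}_\mu(e)\big)\qquad\text{whenever }e\in A\subseteq E.$$

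*A kernel $\tilde K$ is an $\eta$-sketch of a kernel $K$ if both give the same law of $s'$ given $s$, and each conditional law of $B$ given $(s,s')$ under $\tilde K$ is an $\eta$-sketch of the corresponding law under $K$.*

The factor $\mathrm{hit}_\mu(A)$ protects rare events that advance a run. The factor $1-\mathrm{hit}_\mu(e)$ protects rare events that kill a waiting run.

**Proposition 5.5.** *Let $\mu$ be an explicitly listed rational distribution on subsets of a $d$-element set, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, one can compute an $\eta$-sketch of $\mu$ with support size $O(d^3(d+\log(1/\delta))/\eta^2)$. The time is polynomial in the size of the list, $d$, $1/\eta$ and $\log(1/\delta)$.*

A sketch made early in the computation is used in up to $H$ places, so a step-by-step error bound would require $\eta\approx\epsilon/H$. The next bound has no factor counting these uses.

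**Proposition 5.6** (Stability). *Consider a product of kernels of total length $H$. Replace any number of its factors by $\eta$-sketches, where $\eta\le1/8$. Let $r$ and $\tilde r$ be the risks at $(s,U)$ before and after the replacement. Then $r=0$ if and only if $\tilde r=0$, and otherwise*

$$|\ln\tilde r-\ln r|\le2\eta\ln(R_H/r).$$

**Algorithm 1** (Squaring with sketches)

*Input:* $\mathcal M,\mathcal N,H,\lambda,\epsilon,\delta$.

1. From the binary expansion of $H$, form lengths $1=\ell_0<\dots<\ell_J=H$, with $\ell_j\in\{2\ell_{j-1},\ell_{j-1}+1\}$ and $J\le2\log_2H$.
2. Set
$$\Lambda=\lambda+\lceil\log_2(2/\rho_{\min})\rceil,\qquad\eta=\frac{\epsilon}{8\Lambda(J+1)},\qquad\tau=\frac{\eta\rho_{\min}}{2H}.$$
3. For $j=1,\dots,J$:
   - Compute a kernel $G_j$ of length $\ell_j$, as $K_{j-1}\star K_{j-1}$ or $K_{j-1}\star K_0$.
   - Compute an $\eta$-sketch $\tilde G_j$ of $G_j$.
   - Obtain $K_j$ by rounding the weights of $\tilde G_j$ down to a dyadic grid and giving each row's deficit to one of its support points. Choose the grid so that each row moves by at most $\tau$ in total variation.
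4. For each $s$, take the law of $\{q:(q,f)\in B\}$ under row $s$ of $K_J$, and output an $(\epsilon/5)$-sketch of it.

## 6 Shielding the policy

At runtime, a shield maintains the set $U_t$ of monitor states reachable on the observed trace and looks up $\hat\rho(s_t,U_t)$. Accuracy holds at all pairs simultaneously, so the failure probability $\delta$ is paid once per table.

**Proposition 6.1.** *Fix finitely many memoryless policies $\pi$ of a finite MDP. Suppose each has an $\epsilon$-accurate table $\hat\rho^{\pi}$ for horizon $H$.*

*(1) For any threshold $p$, the test $\hat\rho^\pi(s,U)\le(1-\epsilon)p$ passes only if $\rho^\pi_H(s,U)\le p$. It passes whenever $\rho^\pi_H(s,U)\le\frac{1-\epsilon}{1+\epsilon}p$.*

*(2) Let $H=\infty$. Suppose a shield starts with $\pi_0$ and switches from its current policy $\pi$ to $\pi'$ only at pairs where $(1+\epsilon)\hat\rho^{\pi'}\le(1-\epsilon)\hat\rho^{\pi}$. However often it switches, its probability of ever violating the property is at most $\rho^{\pi_0}_\infty(s_0,U_0)$.*

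Part (1) implements the runtime test of [2]. Part (2) is the usual policy switching argument [9], with a margin for the approximation error. A table must be recomputed when its policy changes.

## 7 Lower bounds

The *fair coin* is the chain with two differently labelled states, each of which moves to either state with probability $1/2$.

**Theorem 7.1.** *Given a general monitor on the fair coin and an integer $k\ge2$ in unary, it is PP-hard to distinguish $\rho_\infty(s,\mathcal Q_0)\le2^{-k}$ from $\rho_\infty(s,\mathcal Q_0)\ge1-2^{-k}$.*

The randomized strong exponential time hypothesis (SETH, see [14]) states that for every $\gamma>0$ there is a clause width for which satisfiability on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-\gamma)v})$.

**Theorem 7.2.** *Assume randomized SETH, and let $0<\gamma<1$. No bounded-error algorithm estimates $\rho_H$ to additive error $1/3$, for general monitors on the fair coin, in time $H^{1-\gamma}\mathrm{poly}(|\mathcal N|)$. This holds even if all cycles other than the loop at $f$ pass through one state.*

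## 8 Conclusion

For explicit Markov chains and flat monitors, the lifetime probability of a safety violation can be approximated to relative error in randomized polynomial time, without determinization. For general monitors, additive approximation is already PP-hard.

The polynomials in our bounds have large degree, and we have not evaluated the algorithm empirically. We also do not address the synthesis of optimal policies. Two questions remain open: whether conjunctions of arbitrarily many arbitrary DFAs admit an FPRAS, and whether the problem in Theorem 7.1 is PSPACE-hard.

## A Technical Proofs

### A.1 Proof of Lemma 3.1

Form a graph on $\mathcal S\times\mathcal Q$, with an edge $(s,q)\to(s',q')$ when $\mathcal P(s'|s)>0$ and the monitor can move from $q$ to $q'$ on $L(s')$. If $\rho_H(s,U)>0$, some path of length at most $H$ leads from $\{s\}\times U$ to $\mathcal S\times\{f\}$. A shortest such path has length at most $\min\{H,nm\}$. The chain follows its projection with probability at least $\rho_{\min}$, and $f$ is absorbing. This proves the first claim.

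Call $(s,U)$ *open* if $f\notin U$ and $\rho_\infty(s,U)>0$. By the argument above, from an open pair $f$ is reached within $nm$ steps with probability at least $\rho_{\min}$. Almost every path that first reaches $f$ after time $H$ is at an open pair at all times up to $H$. Applying the Markov property every $nm$ steps gives the second claim. ∎

### A.2 Proof of Proposition 4.3

We build monitors with one initial state, sharing $f$ throughout. The *initial edges* of a monitor are those leaving its initial state.

- For $b$, use one edge to $f$, with guard $\neg b$.
- For $\Diamond^{\le k}\Box^{\le l}b$, read at most $k+l+1$ letters, storing the position and the length of the current streak of letters satisfying $b$. The run dies if the streak reaches $l+1$. It moves to $f$ once too few letters remain for this to happen.
- For $\varphi\wedge\psi$, give a new initial state copies of the initial edges of both monitors.
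- For $b\to\varphi$, give a new initial state copies of the initial edges for $\varphi$, with $b$ conjoined to their guards.
- For $X\varphi$, give a new initial state an edge with guard true to the old one.
- For $\Box^{\le k}\varphi$, use a path of $k+1$ new states joined by edges with guard true. Give each of them copies of the initial edges for $\varphi$.
- For $\varphi\,W\,b$, give a new initial state a loop with guard $\neg b$, and copies of the initial edges for $\varphi$ with $\neg b$ conjoined.

The last case is correct because $\varphi\,W\,b$ fails exactly when $\varphi$ fails at some position $i$ and $b$ is false at positions $0,\dots,i$. The other cases follow directly from the semantics.

All cycles are self-loops, so the monitor is flat. The number of initial edges stays linear in the size of the formula, so the total size is polynomial. ∎

### A.3 Proof of Proposition 4.4

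By [16], there is a fixed alphabet $\Gamma$ over which universality is PSPACE-complete for nondeterministic finite automata whose only cycles are self-loops. Given such an automaton, add the state $f$ and an edge to $f$, on a new letter $\#$, from each accepting state. The result is a flat monitor.

Let the chain emit independent uniform letters from $\Gamma\cup\{\#\}$. The lifetime risk is the probability that the original automaton accepts the word before the first $\#$. Every word of $\Gamma^*$ occurs there with positive probability. The risk is therefore 1 exactly when the automaton is universal. ∎

### A.4 Proof of Proposition 5.5

List the $2d$ events $\{e\in B\}$ and $\{e\notin B\}$, for $e\in E$, as $F_1,\dots,F_{2d}$ in nondecreasing order of probability. The *strata*

$$C_i=F_i\setminus(F_1\cup\dots\cup F_{i-1})$$

partition the subsets of $E$. Put

$$\gamma=\frac{\eta}{4d},\qquad N_0=\left\lceil\frac{1}{2\gamma^2}\ln\frac{4d\,2^d}{\delta}\right\rceil.$$

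From each stratum of positive probability, draw $N_0$ independent samples from $\mu(\cdot\mid C_i)$ and give each weight $\mu(C_i)/N_0$. This defines a probability distribution $\nu$ whose support has the stated size and lies in that of $\mu$.

Apply Hoeffding's inequality and a union bound over the strata and the $2^d$ sets $A$. With probability at least $1-\delta$, in every stratum and for every $A$, the fraction of samples meeting $A$ is within $\gamma$ of its expectation. Assume this holds, and fix $e\in A$.

A stratum contributes no error unless it contains both a set that meets $A$ and a set that misses $A$. Let $C_i$ be such a stratum.

- The first set lies in $\{e'\in B\}$ for some $e'\in A$. This event cannot precede $F_i$ in the list. Hence $\mu(C_i)\le\mu(F_i)\le\mathrm{hit}_\mu(e')\le\mathrm{hit}_\mu(A)$.
- The second set lies in $\{e\notin B\}$. In the same way, $\mu(C_i)\le1-\mathrm{hit}_\mu(e)$.

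Write $x=\mathrm{hit}_\mu(A)$ and $y=1-\mathrm{hit}_\mu(e)$. Since $x+y\ge1$, we have $\min\{x,y\}\le2xy$. The total error is therefore at most

$$2d\gamma\min\{x,y\}\le4d\gamma xy=\eta xy.$$

Sampling from a listed rational distribution can be done with fair bits by rejection. To obtain worst-case polynomial time, run the argument with $\delta/2$ and cut off the rejection loops so that their total failure probability is at most $\delta/2$. ∎

### A.5 Proof of Proposition 5.6

Let the factors have lengths $k_1,\dots,k_N$, and write $R=R_H$. A kernel is a sketch of itself, so we may assume that every factor is replaced. Let $B_t$ be the profile drawn by factor $t$.

**(1) Witnesses.** A *witness* is a sequence $w=(q_0,\dots,q_N)$ with $q_0\in U$ and $q_N=f$, such that for every $t$ the monitor's graph has a walk with $k_t$ edges from $q_{t-1}$ to $q_t$. Distinct witnesses extend to distinct walks of length $H$, so there are at most $R$ witnesses.

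Write $w_t=(q_{t-1},q_t)$, and call $w$ *realized* if $w_t\in B_t$ for all $t$. Kernels are supported on profiles of actual paths. Hence the composition of $B_1,\dots,B_N$ meets $U\times\{f\}$ exactly on the event $V$ that some witness is realized.

**(2) Interpolation.** The chain states at the boundaries between factors have the same joint law in both products. Condition on a sequence of these states with positive probability. The profiles $B_t$ are then independent, with laws $\mu_t$ in the first product and laws $\nu_t$ in the second, and $\nu_t$ is an $\eta$-sketch of $\mu_t$.

For $\theta\in[0,1]$, let the $B_t$ be independent with laws $(1-\theta)\mu_t+\theta\nu_t$. Write $h_t$ for the hit probabilities under these laws, and put $g(\theta)=\Pr(V)$. Definition 5.4, applied to $A$ and to $\{e\}$, gives

$$h_t(A)\ge(1-\eta)\,\mathrm{hit}_{\mu_t}(A),\qquad1-h_t(e)\ge(1-\eta)\big(1-\mathrm{hit}_{\mu_t}(e)\big).\tag{1}$$

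With $\eta'=\eta/(1-\eta)^2$, it follows that for all $e\in A$,

$$|\mathrm{hit}_{\nu_t}(A)-\mathrm{hit}_{\mu_t}(A)|\le\eta'\,h_t(A)\,(1-h_t(e)).\tag{2}$$

Define

$$A_t=\{w_t:\ w\text{ is a witness and }w_u\in B_u\text{ for all }u\ne t\}.$$

This set does not depend on $B_t$, and $V=\{B_t\cap A_t\ne\varnothing\}$. Since $\Pr(V)$ is multilinear in the $N$ laws,

$$g'(\theta)=\sum_{t=1}^N\mathbb E\big[\mathrm{hit}_{\nu_t}(A_t)-\mathrm{hit}_{\mu_t}(A_t)\big].$$

Moreover, $h_t(A_t)$ is the conditional probability of $V$ given the other profiles. Thus (2) yields

$$|g'(\theta)|\le\eta'\sum_{t=1}^N\mathbb E\Big[\mathbf 1_V\min_{e\in A_t}(1-h_t(e))\Big],\tag{3}$$

where the integrand is zero when $A_t$ is empty.

**(3) An entropy bound.** Order the witnesses, and let $a_w$ be the probability that $w$ is the first realized one. Then $\sum_wa_w=g(\theta)$, and by independence

$$a_w\le\Pr(w\text{ is realized})=\prod_th_t(w_t).$$

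A realized witness has $w_t\in A_t$ for every $t$. Using $1-x\le\ln(1/x)$ and summing over witnesses with $a_w>0$, the sum in (3) is at most

$$\sum_wa_w\sum_t(1-h_t(w_t))\ \le\ \sum_wa_w\ln\frac1{\prod_th_t(w_t)}\ \le\ \sum_wa_w\ln\frac1{a_w}\ \le\ g(\theta)\ln\frac R{g(\theta)}.$$

The last step is Jensen's inequality. We interpret $0\ln(R/0)$ as $0$.

**(4) Integration.** Let $r(\theta)$ be the average of $g(\theta)$ over the boundary states, so that $r(0)=r$ and $r(1)=\tilde r$. The function $x\ln(R/x)$ is concave, so

$$|r'(\theta)|\le\eta'\,r(\theta)\ln\frac R{r(\theta)}.$$

If $r=0$, then $\tilde r=0$, because sketches do not enlarge supports. If $r>0$, some witness has positive probability, and by (1) this remains true for every $\theta$.

In the second case, $y(\theta)=\ln(R/r(\theta))$ is nonnegative and satisfies $|y'|\le\eta'y$. Hence

$$e^{-\eta'}y(0)\le y(1)\le e^{\eta'}y(0).$$

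For $\eta\le1/8$ we have $e^{\eta'}-1\le2\eta$. Therefore $|y(1)-y(0)|\le2\eta\,y(0)$, which is the claim. ∎

### A.6 Proof of Theorem 5.2

Step 3 uses Proposition 5.5 at most $Jn^2$ times, with $d=m^2$. Allow each call failure probability $\delta/(2(J+1)n^2)$. Step 4 uses it $n$ times, with $d=m$. Allow each of these calls failure probability $\delta/(2n)$. Every call uses fresh randomness, so all succeed with probability at least $1-\delta$. Assume that they do. The rest of the argument is deterministic and applies to every $(s,U)$.

**Accuracy.** Define formal products $\Pi_J,\dots,\Pi_0$ as follows. Let $\Pi_J=K_J$. Obtain $\Pi_{j-1}$ from $\Pi_j$ by replacing each occurrence of $K_j$ with the two factors used to form $G_j$. Each $\Pi_j$ has total length $H$ and at most $H$ factors, and $\Pi_0=K_0^{\star H}$.

Let $r_j$ be the risk of $\Pi_j$ at $(s,U)$, so that $r_0=\rho_H(s,U)$. If $r_0=0$, the output is $0$, since all profiles come from actual paths. Otherwise $r_0\ge\rho_{\min}$ by Lemma 3.1. We show by induction that

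$$|\ln r_j-\ln r_0|\le4\eta\Lambda j.\tag{4}$$

Since $4\eta\Lambda J\le\epsilon/2<\ln2$, any value whose logarithm is within $4\eta\Lambda J$ of $\ln r_0$ is at least $\rho_{\min}/2$.

Assume (4) for $j-1$. By associativity, $r_{j-1}$ is the risk of $\Pi_j$ with $G_j$ in place of $K_j$. We pass to $r_j$ in two steps.

First replace every $G_j$ by $\tilde G_j$. We have $\ln(R_H/r_{j-1})\le\Lambda$, so by Proposition 5.6 the logarithm of the risk changes by at most $2\eta\Lambda$. The new risk $r^*$ is thus at least $\rho_{\min}/2$.

Next replace every $\tilde G_j$ by $K_j$. Coupling the two products factor by factor shows that the risk changes by at most $H\tau=\eta\rho_{\min}/2\le\eta r^*$. Its logarithm therefore changes by at most $2\eta\le2\eta\Lambda$. This proves (4).

Step 4 changes $r_J$ by a factor in $[1-\epsilon/5,1+\epsilon/5]$. For $\epsilon\in(0,1)$,

$$1-\epsilon\le e^{-\epsilon/2}(1-\epsilon/5),\qquad e^{\epsilon/2}(1+\epsilon/5)\le1+\epsilon.$$

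The table is therefore $\epsilon$-accurate, and its size is given by Proposition 5.5.

**Running time.** The quantities $J$, $\Lambda$ and $1/\eta$ are polynomial in the stated parameters. Each row of $\tilde G_j$ has at most

$$D=O\big(nm^6(m^2+\log((J+1)n/\delta))/\eta^2\big)$$

entries. Rounding to $\lceil\log_2(D/\tau)\rceil$ binary digits suffices, and this number is polynomial. Each product then has $O(D^2)$ entries per row, with weights of polynomial bit length. Every step takes polynomial time. ∎

### A.7 Proof of Theorem 5.3

A walk changes strongly connected component at most $m-1$ times. In a flat graph, the next state is forced whenever the walk stays in its component. A walk with $H$ edges is thus determined by its first state and by the times and targets of its changes of component. Hence

$$R_H\le m(mH+1)^{m-1}\le(mH+1)^m.$$

For finite $H$, apply Theorem 5.2 with $\lambda=m\lceil\log_2(mH+1)\rceil$.

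For the lifetime risk, put $k=\lceil3/(\epsilon\rho_{\min}^2)\rceil$ and $H=nmk$. Then $\log H$ is polynomial in the input size and $\log(1/\epsilon)$. By Lemma 3.1,

$$\rho_\infty-\rho_H\le(1-\rho_{\min})^k\le\frac1{k\rho_{\min}}\le\frac{\epsilon\rho_{\min}}3.$$

Nonzero risks are at least $\rho_{\min}$, so $(1-\epsilon/3)\rho_\infty\le\rho_H\le\rho_\infty$ everywhere. An $(\epsilon/3)$-accurate table for $\rho_H$ is therefore $\epsilon$-accurate for $\rho_\infty$. ∎

### A.8 Proof of Proposition 6.1

Part (1) follows directly from the two inequalities in Problem 4.1.

For part (2), every permitted switch satisfies

$$\rho^{\pi'}_\infty\le\frac{\hat\rho^{\pi'}}{1-\epsilon}\le\frac{\hat\rho^{\pi}}{1+\epsilon}\le\rho^\pi_\infty.$$

Let $Y_t$ be the lifetime risk at $(s_t,U_t)$ of the policy in force on arrival at time $t$. One step of a policy preserves its lifetime risk in conditional expectation, and a switch does not increase it. So $Y_t$ is a nonnegative supermartingale. It equals 1 once $f\in U_t$, which gives $\Pr(f\in U_t)\le Y_0$. Let $t\to\infty$. ∎

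### A.9 Proof of Theorem 7.1

It is PP-complete to decide whether a CNF formula on $v$ variables has at least $\kappa$ satisfying assignments, for a given $1\le\kappa\le2^v$ [22]. Let $\sigma$ be the fraction of satisfying assignments, and put $\theta=(\kappa-\frac12)/2^v$. Then $|\sigma-\theta|\ge2^{-v-1}$, and we must decide whether $\sigma>\theta$.

A *test* has two parts. The first is a Markov chain whose transitions emit letters, with an entry and an exit that is reached almost surely. The second is an automaton with states $in$ and $out$. The test *passes* if the word emitted between entry and exit has a run from $in$ to $out$, and *fails* otherwise.

**(1) The base test.** The first letter chooses one of three branches.

- With probability $1/7$, the chain emits $v$ fair bits. The automaton guesses a clause and checks that these bits falsify it.
- With probability $(2-\theta)/7$, the test fails immediately.
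- Otherwise, it passes immediately.

The failure probability is $x_0=2/7+(\sigma-\theta)/7$.

**(2) Amplification.** Given a test with failure probability $x$, introduce three fresh letters *call*, *return* and *stop*. From a new entry, the chain emits *call* and enters the old chain with probability $7/8$. Otherwise it emits *stop* and moves to a new exit. From the old exit it emits *return* and moves to the new entry.

Add four automaton states $a,a',w,out'$, with $a$ and $out'$ as the new $in$ and $out$. The new edges are:

- on *call*: $a\to in$, $a\to w$ and $a'\to in$;
- on every old letter: $w\to w$;
- on *return*: $out\to a$ and $w\to a'$;
- on *stop*: $a\to out'$ and $a'\to out'$.

A run must either pass each call or skip it through $w$, and it cannot skip two calls in a row. The new test therefore fails exactly when two consecutive calls fail. Only one copy of the old test is used.

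Calls are independent. Let $y_0$ and $y_1$ be the probabilities of eventual failure from the new entry, after zero and one trailing failed calls respectively. With $z=7x/8$,

$$y_0=(\tfrac78-z)y_0+zy_1,\qquad y_1=(\tfrac78-z)y_0+z.$$

Solving gives $y_0=8z^2/(1+z+8z^2)$. In the coordinate $z$, one amplification is thus the increasing map

$$\phi(z)=\frac{7z^2}{1+z+8z^2},\qquad\text{with}\qquad\phi(z)-\tfrac14=\big(z-\tfrac14\big)\Big(1+\frac{4z(1-2z)}{1+z+8z^2}\Big).$$

On $[1/8,3/8]$ the last factor is at least $23/20$, and $(23/20)^5>2$. The sets $\{z\ge3/8\}$ and $\{z\le1/8\}$ are invariant under $\phi$.

The starting point is $z_0=1/4+(\sigma-\theta)/8$, at distance at least $2^{-v-4}$ from $1/4$. After $5(v+1)$ amplifications, we have $z\ge3/8$ if $\sigma>\theta$, and $z\le1/8$ otherwise.

Apply $k+5$ further amplifications, and put $\beta=2^{-k-2}$. In the first case, $x\ge3/7$. In the second, the inequality $7\phi(z)\le(7z)^2$ gives

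$$x\le7z\le(7/8)^{2^{k+5}}\le\beta^2.$$

**(3) Widening the gap.** Repeat the construction once more, with stopping probability $\beta$ and without the states $w$ and $a'$. Now every call must pass, which happens with probability

$$\frac{\beta}{\beta+(1-\beta)x}.$$

This is at most $4\beta=2^{-k}$ if $x\ge3/7$, and at least $1-\beta$ if $x\le\beta^2$. Make the final $out$ state the absorbing state $f$, and let the chain idle after its exit. The displayed probability is then the lifetime risk. The construction has polynomial size.

**(4) Passing to the fair coin.** Each chain state has at most three outgoing transitions, whose probabilities have a common denominator $M$ of polynomial bit length. To sample a transition, read $\lceil\log_2(M+1)\rceil$ fair bits as an integer. Restart if the integer is at least $M$, and otherwise compare it with the cumulative numerators.

These comparisons need only polynomially many states. So a deterministic automaton of polynomial size decodes fair bits into the transitions of our chain. Take its product with our monitor, advancing the monitor whenever a transition is decoded, and merge the accepting states. The result is a monitor of polynomial size on the fair coin with the same lifetime risk. ∎

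### A.10 Proof of Theorem 7.2

Given a CNF formula on $v$ variables, build a monitor that reads rounds of $2v+3$ bits. From its initial state it guesses a clause and checks that the first $v$ bits of the round falsify it. It then either skips $v+3$ bits and returns to the initial state, or checks that these bits are all ones and moves to $f$. The monitor has polynomial size, and every cycle except the loop at $f$ passes through the initial state.

Set $H=(2v+3)2^{v+5}$. If the formula is unsatisfiable, some run survives every round, and

$$\rho_H=1-(1-2^{-v-3})^{2^{v+5}}\ge1-e^{-4}>\tfrac78.$$

If the formula is satisfiable, each round kills all non-accepting runs with probability at least $2^{-v}$, and

$$\rho_H\le\sum_{i\ge1}(1-2^{-v})^i\,2^{-v-3}\le\tfrac18.$$

An estimate with additive error $1/3$ separates these cases. An algorithm with the stated running time would decide satisfiability, for every fixed clause width, in time $2^{(1-\gamma)v}\mathrm{poly}(v)$. This contradicts randomized SETH. ∎
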